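\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\cont}{\operatorname{cont}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Which Projection Polynomials Does \\ a Boolean Combination Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A truth table invariant cylindrical algebraic decomposition (TTICAD) can often be built from only part of McCallum's first projection set. We determine exactly which discriminants and resultants may be omitted when the choice is made from the Boolean structure of the input alone, under the usual non-nullification hypothesis. The answer is a pair of conditions on a graph. If they hold, lifting succeeds in every dimension. If they do not, it fails for some irreducible polynomials in three variables.

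It follows that the TTICAD operator of Bradford et al.\ is as small as any such choice for conjunctions of equations and inequalities in distinct polynomials. For other formulae it can be far from smallest. When each of $s$ polynomials matters and occurs only through one inequality and its negation, at least $(1-o(1))\,s\log_2 s$ resultants are needed. A balanced decision tree attains this bound, although the earlier operator keeps all $\binom s2$. For suitable linear polynomials in a fixed number $n\ge2$ of variables, the cell count for this tree falls from $\Omega(s^{2^n-1})$ to at most $s^{2^{n-1}+o(1)}$.
\end{abstract}

\section{Introduction}

Cylindrical algebraic decomposition (CAD) is usually applied to formulae, yet its classical projection operators see only the polynomials in them. Bradford, Davenport, England, McCallum and Wilson \cite{BDEMW13} showed how to use more. Given a list of quantifier-free formulae (QFFs), each with an equational constraint, they build a \emph{truth table invariant CAD} (TTICAD), on whose cells every formula has constant truth value. Their operator drops many discriminants and resultants, which they call the excluded projection polynomials.

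We ask how large the excluded set can be. Are the cross resultants that they retain really needed? Is an equation needed in order to exclude anything? We answer these questions for the first projection with a necessary and sufficient criterion that applies to every list of QFFs. The criterion gives lower bounds for reduced projection. It also gives new operators, under which the sections of two lifting polynomials may cross over a cell.

\subsection{Background on reduced projection}

We use integral polynomials in $x_1\prec\dots\prec x_n$, with $n\ge2$. A \emph{stack} over a connected set $S\subseteq\R^{n-1}$ partitions $S\times\R$ into the graphs of finitely many continuous functions $\theta_1<\dots<\theta_m$ (\emph{sections}) and the regions they bound (\emph{sectors}). Collins' algorithm \cite{Collins75} projects the input, decomposes $\R^{n-1}$, and then lifts by building a stack over each cell. A polynomial is \emph{nullified} at $\alpha\in\R^{n-1}$ if it vanishes on all of $\{\alpha\}\times\R$.

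The following lines of work are closest to ours.
\begin{enumerate}
\item McCallum's operator \cite{McCallum98} and its reduction for an equational constraint \cite{McCallum99}. Several constraints are treated in \cite{McCallum01,BM05,EBD20,DEM26}, and the underlying order-based theorems have recently been strengthened in \cite{MBM26}.
\item The TTICAD operator \cite{BDEMW13}, extended in \cite{BDEMW16} to lists in which only some formulae have a constraint. See \cite{BCDEMW14} for a version using regular chains and \cite{BDEW13} for heuristics that formulate the input.
\item Projections chosen at run time. Strzebo\'nski \cite{Strzebonski16} projects only polynomials that decide the truth value at the current sample point, and Nalbach et al.\ \cite{Nalbach24} select resultants from the order of the roots there. These methods can avoid some of the resultants that we omit. They use numerical information, so our lower bounds do not apply to them.
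\item Simplification of a CAD after it has been built \cite{Brown98,MMZ26}.
\end{enumerate}
The results on reduced projection in these papers are sufficient conditions. We know of no earlier converse, and of no operator fixed before lifting that saves resultants for formulae without equations.

\subsection{Projection schemes}

Let $\Phi=\{\phi_a\}_{a=1}^t$ be a list of QFFs in non-zero polynomials $p_1,\dots,p_s$. Its \emph{skeleton} is the map
\[
\tau:\{-,0,+\}^s\longrightarrow\{\text{true},\text{false}\}^t
\]
which evaluates the formulae on a vector of signs, whether or not that vector is realised. We write $T(q)$ for the value of $\tau$ on the signs of the $p_i$ at $q\in\R^n$. A stack is \emph{invariant} if $T$ is constant on each of its cells.

An \emph{irreducible basis} is a set of pairwise coprime irreducible polynomials of positive degree in $x_n$. For such a set $B$, McCallum's projection $P(B)$ consists of its coefficients, discriminants and pairwise resultants. As usual, coefficients are taken from the top down, and we stop on reaching a non-zero constant. Let $B_i$ be the set of irreducible factors of $p_i$ that involve $x_n$.

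\begin{definition}
A \emph{scheme} is a graph $G$ on $\{1,\dots,s\}$ together with a set $L$ of \emph{marked} vertices. Its projection set is
\begin{align*}
P_G={}&\{\cont(p_i)\mid 1\le i\le s\}\ \cup\ \textstyle\bigcup_{i\in L}P(B_i)\\
&\cup\ \{\res_{x_n}(f,g)\mid ij\text{ is an edge},\ f\in B_i,\ g\in B_j,\ f\ne g\}.
\end{align*}
\end{definition}

When the $p_i$ form an irreducible basis, each mark contributes a discriminant and coefficients, and each edge contributes a resultant. The operator $P$ is the complete graph with every vertex marked. A single equational constraint gives a star with marked centre. In the operators of \cite{BDEMW13,BDEMW16} the marked vertices always form a clique.

\begin{definition}\label{def:sound}
A scheme $G$ is \emph{sound} for $\tau$ if the following holds for all $n$ and all $p_1,\dots,p_s$. Whenever $S\subseteq\R^{n-1}$ is a connected submanifold on which every element of $P_G$ has constant order of vanishing, and no marked $p_i$ vanishes identically on $S\times\R$, there is an invariant stack over $S$.
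\end{definition}

The definition does not say how the stack is to be found, so no change to the lifting phase can repair an unsound scheme. Adding marks or edges preserves soundness.

\subsection{Worked example}\label{sec:ex1}

With $x\prec y$, let
\[
f_1=x^2+y^2-25,\qquad f_2=(x-1)^2+(y-1)^2-25,\qquad g=x-y,
\]
and take $\phi_1=(f_1=0\wedge g<0)$ and $\phi_2=(f_2=0\wedge g>0)$. The algorithm of \cite{BDEMW13} uses the cross resultant of $f_1$ and $f_2$ and returns $145$ cells. The two circles do cross, at $(-3,4)$ and $(4,-3)$, and at each of these points one of the formulae is true. Nevertheless the cross resultant can be omitted, and this would be so for any choice of the three polynomials. In Section~\ref{sec:ex2} we obtain a TTICAD with $61$ cells.

\section{Projection Operators}

\subsection{Two theorems of McCallum}

A polynomial is \emph{order-invariant} on a set if its order of vanishing is constant there. On a connected set this implies that its sign is constant. A polynomial is \emph{delineable} on $S$ if its zeros in $S\times\R$ form finitely many disjoint sections, each of constant multiplicity.

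\begin{theorem}[\cite{McCallum98}]\label{thm:mc1}
Suppose that $B$ is an irreducible basis and that all elements of $P(B)$ are order-invariant on a connected submanifold $S\subseteq\R^{n-1}$. Then every element of $B$ which does not vanish identically on $S\times\R$ is delineable on $S$. Any two sections of these elements are equal or disjoint.
\end{theorem}

\begin{theorem}[\cite{McCallum99}]\label{thm:mc2}
Suppose that $f$ and $g$ have positive degree in $x_n$ and non-zero resultant. If $f$ is delineable on a connected set $S\subseteq\R^{n-1}$ and the resultant is order-invariant on $S$, then $g$ has constant sign on each section of $f$ over $S$.
\end{theorem}

We also use the algorithm \texttt{CADW} of \cite{McCallum98}. It applies $P$ repeatedly, lifts, and either reports failure or returns an order-invariant CAD whose cells are connected submanifolds. It succeeds on \emph{well oriented} input, meaning that the primitive parts of the input polynomials and of their iterated projections are nullified at only finitely many points. In particular it always succeeds in two variables.

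\subsection{The criterion}

For a sign vector $\sigma$ let $Z(\sigma)=\{i\in L\mid\sigma_i=0\}$ be its set of marked zeros. For a non-empty set $X$ of indices put $\Lambda_X=\{-,+\}^X\cup\{\mathbf 0\}$, and call the elements other than $\mathbf 0$ \emph{full}. We write $\sigma[u,v,\dots]$ for the result of overwriting the relevant coordinates of $\sigma$ by $u,v,\dots$.

\begin{definition}\label{def:cond}
The following are conditions on $G$ and $\tau$, required for every $\sigma$.
\begin{description}
\item[(C1)] If $j$ is unmarked and has no neighbour in $Z(\sigma)$, then changing $\sigma_j$ does not change $\tau(\sigma)$.
\item[(C2)] If $Z(\sigma)$ is partitioned into non-empty sets $X$ and $Y$ with no edge between them, then the table
\[
M(u,v)=\tau(\sigma[u,v]),\qquad u\in\Lambda_X,\ v\in\Lambda_Y,
\]
is independent of $u$ or independent of $v$.
\end{description}
\end{definition}

Informally, (C1) says that an unmarked polynomial matters only on a section of a marked neighbour. Condition (C2) says that when two sections can cross unnoticed, at most one of them matters. For the formula $p_1=\dots=p_s=0$, for example, the conditions say that $L$ is a connected dominating set of $G$.

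\begin{theorem}\label{thm:main}
For every skeleton $\tau$ and every scheme $G$ the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is sound for $\tau$.
\item[(b)] For every irreducible basis $p_1,\dots,p_s$ in $\Z[x,y,z]$ with leading coefficients $\pm1$ in $z$, the CAD of $\R^2$ which \texttt{CADW} builds from $P_G$ extends to a TTICAD of $\R^3$.
\item[(c)] Conditions (C1) and (C2) hold.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lift} below shows that (c) implies (a) and (b). Theorem~\ref{thm:counter} shows that both fail when (c) does.

\subsection{Sufficiency}

We first extend (C2) from two sets to any number.

\begin{lemma}\label{lem:one}
Assume (C2), and let $K_1,\dots,K_r$ be the connected components of the subgraph induced on $Z(\sigma)$. Then the function
\[
F_\sigma(u_1,\dots,u_r)=\tau(\sigma[u_1,\dots,u_r]),\qquad u_k\in\Lambda_{K_k},
\]
depends on at most one of its arguments.
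\end{lemma}

\begin{proof}
Let $r\ge2$ and write the arguments as $(u_1,w)$. For any $w$, let $w^+$ be obtained by replacing its zero blocks with full ones. If either of the functions $F_\sigma(\cdot,w)$ and $F_\sigma(\cdot,w^+)$ is non-constant, then they are equal. This is trivial if $w=w^+$. Otherwise it is (C2) at $\sigma[\mathbf 0,w]$, with $X=K_1$ and $Y$ the union of the zero blocks of $w$.

Now suppose that $F_\sigma(\cdot,w)$ is non-constant, and let $\tilde w$ be arbitrary. Applying the observation along the chain $w,\ w^+,\ \mathbf 0,\ \tilde w^+,\ \tilde w$ gives $F_\sigma(\cdot,\tilde w)=F_\sigma(\cdot,w)$. So if $F_\sigma$ depends on $u_1$, it depends on nothing else. The same holds for each $u_k$.
\end{proof}

Call $(\alpha,\zeta)$ a \emph{break point} if $T(\alpha,\cdot)$ is not constant on any neighbourhood of $\zeta$. In any invariant stack the break points lie on sections.

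\begin{theorem}\label{thm:lift}
Assume (C1) and (C2), and let $S$ be as in Definition~\ref{def:sound}. Then the break points over $S$ form finitely many disjoint sections, each of which is a section of a marked polynomial. The stack they define is invariant.
\end{theorem}

\begin{proof}
\emph{Step 1: consequences of the projection.} Let $i$ be marked. The content of $p_i$ has no zero on $S$, so Theorem~\ref{thm:mc1}, applied to $B_i$, shows that $p_i$ is delineable on $S$.

If $ij$ is an edge, then $p_j$ has constant sign on every section $\gamma$ of $p_i$. Indeed, $\gamma$ is a section of some $f\in B_i$. Each $g\in B_j$ either equals $f$ or has constant sign on $\gamma$ by Theorem~\ref{thm:mc2}, and $\cont(p_j)$ has constant sign on $S$.

\emph{Step 2: the local form of $T$.} Fix $q=(\alpha,\zeta)\in S\times\R$, let $\sigma$ be its sign vector, and let $K_1,\dots,K_r$ be as in Lemma~\ref{lem:one}. Choose a neighbourhood $U\times J$ of $q$ in $S\times\R$, with $J$ an interval, such that
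\begin{itemize}
\item every $p_i$ with $\sigma_i\ne0$ keeps its sign on $U\times J$;
\item for each $i\in Z(\sigma)$, the zeros of $p_i$ in $U\times J$ form the graph of one continuous function $U\to J$, part of the section of $p_i$ through $q$.
\end{itemize}
By Step 1, adjacent elements of $Z(\sigma)$ give the same function. So each component $K_k$ has a single function $\theta_k$. At $q'\in U\times J$ the signs of the polynomials in $K_k$ form a vector $u_k(q')\in\Lambda_{K_k}$. It depends only on whether $q'$ is below, on or above $\theta_k$.

Let $\rho$ be the sign vector of $q'$. It differs from $\sigma[u_1(q'),\dots,u_r(q')]$ only at unmarked indices $j$ with $\sigma_j=0\ne\rho_j$. Such a $j$ has no neighbour $i\in Z(\rho)$. For otherwise $q$ and $q'$ would lie on one section of $p_i$, on which $p_j$ has constant sign. By (C1) we may reset these coordinates to zero, and so
\begin{equation}\label{eq:local}
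T(q')=F_\sigma\bigl(u_1(q'),\dots,u_r(q')\bigr).
\end{equation}
The set $Z(\rho)$ is the union of those $K_k$ with $u_k(q')=\mathbf 0$. The same coordinates may be reset after any of these blocks has been overwritten, because overwriting only shrinks the set of marked zeros. Hence
\begin{equation}\label{eq:restrict}
F_\rho\text{ is obtained from }F_\sigma\text{ by fixing the arguments with }u_k(q')\ne\mathbf 0.
\end{equation}

By Lemma~\ref{lem:one} and \eqref{eq:local} there are two possibilities. Either $T$ is constant on $U\times J$, or $F_\sigma$ depends on exactly one component $K_k$ and $T$ takes three values, not all equal, below, on and above $\theta_k$. In the second case the break points in $U\times J$ are exactly the points of $\theta_k$, and we write $K(q)=K_k$.

\emph{Step 3: the global stack.} For a section $\gamma$ of a marked polynomial $p_i$, put
\[
\gamma^*=\{q\in\gamma\mid q\text{ is a break point and }i\in K(q)\}.
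\]
Let $q\in\gamma$, let $K_k$ be the component containing $i$, and let $q'\in\gamma$ be close to $q$. If $F_\sigma$ does not depend on $K_k$, then by \eqref{eq:restrict} neither does $F_\rho$, so neither point is in $\gamma^*$. If it does, then so does $F_\rho$, and $q'$ is a break point exactly when $q$ is. Thus $\gamma^*$ is open and closed in the connected set $\gamma$, so it is empty or all of $\gamma$. In the latter case call $\gamma$ \emph{essential}.

The break points are exactly the points of the essential sections. If two essential sections meet at $q$, both come from $K(q)$, so they agree near $q$. The subset of $S$ over which they agree is therefore open and closed, and they are equal. So the essential sections define a stack. By Step 2, $T$ is locally constant on each of its cells, and these cells are connected.
\end{proof}

\subsection{Necessity}

Our counterexamples fail over a segment of the $x$-axis, for one of two reasons.

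\begin{lemma}\label{lem:obstruct}
Let $T(x,z)$ be defined over an open interval containing $x=0$. There is no invariant stack over that interval in either of the following cases.
\begin{description}
\item[(N1)] Both $(x,x)$ and $(x,-x)$ are break points for all small $x>0$.
\item[(N2)] Near the origin, $T$ has one value $c$ off the line $z=x$, one value $c_1$ on that line away from the origin, and a value $c_0\ne c_1$ at the origin.
\end{description}
\end{lemma}

\begin{proof}
Suppose that there is such a stack. A small neighbourhood of the origin meets at most one section, which rules out (N1).

In case (N2), if $c_0\ne c$ then the origin is an isolated point of its level set, whereas no cell has an isolated point. If $c_0=c$, the other points of the line are break points. Near the origin they lie on one section, which by continuity contains the origin. Then $T$ is not constant on that section.
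\end{proof}

\begin{theorem}\label{thm:counter}
Suppose that (C1) or (C2) fails. Then there is an irreducible basis $p_1,\dots,p_s$ in $\Z[x,y,z]$, with leading coefficients $\pm1$, such that there is no invariant stack over any segment of the $x$-axis around the origin. Moreover, one such segment lies within a single cell of the CAD which \texttt{CADW} builds from $P_G$.
\end{theorem}

\begin{proof}
We identify the signs $\pm$ with $\pm1$. For $\eta,e^-,e^+\in\{\pm1\}$ define
\[
b_i(\eta;e^-,e^+)=
\begin{cases}
e^+(z-\eta x+2iy)&\text{if }e^-\ne e^+,\\
e^+(z-\eta x+2iy)\bigl(z-\eta x+(2i+1)y\bigr)&\text{if }e^-=e^+.
\end{cases}
\]
On the plane $y=0$ this vanishes on the line $z=\eta x$, with sign $e^-$ below the line and $e^+$ above it.

\emph{Step 1: the polynomials.} There are two cases.

\emph{Case 1.} Condition (C1) fails at $\sigma$ and $j$. We may assume that $\sigma_j=0$ and that changing $\sigma_j$ to some $\epsilon\ne0$ gives a vector $\sigma'$ with $\tau(\sigma')\ne\tau(\sigma)$. Put
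\[
p_j=\epsilon(z^2+x^2),\qquad p_i=b_i(1;+,+)\quad(i\in Z(\sigma)).
\]

\emph{Case 2.} Condition (C1) holds, but (C2) fails at $\sigma$, $X$ and $Y$. For full vectors $u^\pm\in\Lambda_X$ and $v^\pm\in\Lambda_Y$, to be chosen in Step 2, put
\[
p_i=b_i(1;u_i^-,u_i^+)\quad(i\in X),\qquad p_i=b_i(-1;v_i^-,v_i^+)\quad(i\in Y).
\]

In both cases let $\Pi$ be $(z-x)^2$ times the product of the polynomials defined so far. For each remaining index $k$ put
\begin{equation}\label{eq:rest}
p_k=\Pi+ky\quad\text{if }\sigma_k=0,\qquad\qquad p_k=\sigma_k(z+k)\quad\text{if }\sigma_k\ne0.
\end{equation}
The indices of the first kind in \eqref{eq:rest} are unmarked. Polynomials of the second kind have sign $\sigma_k$ near the origin.

\emph{Step 2: there is no invariant stack.} We work near the origin of the plane $y=0$. In Case 1 the sign vector is constant off the line $z=x$. It equals $\sigma'$ on the line away from the origin, and $\sigma$ at the origin. This is (N2).

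In Case 2 the polynomials $\Pi+ky$ vanish on both lines $z=\pm x$. Off these lines there are no marked zeros, so by (C1) their signs do not matter. Hence $T=M(u,v)$, where $u$ is $u^-$, $\mathbf 0$ or $u^+$ according as the point is below, on or above $z=x$. Likewise $v$ records the position relative to $z=-x$.

Suppose first that $M(\cdot,v^+)$ is non-constant for some full $v^+$ and that $M(u^-,\cdot)$ is non-constant for some full $u^-$. Choose full $u^+$ and $v^-$ with
\[
M(u^+,v^+)\ne M(\mathbf 0,v^+),\qquad M(u^-,v^-)\ne M(u^-,\mathbf 0).
\]
For small $x>0$, the value of $T$ then changes on moving up from $(x,x)$ and on moving down from $(x,-x)$. This is (N1).

Otherwise, after exchanging $X$ and $Y$ if necessary, $M(u,\cdot)$ is constant for every full $u$. Since $M$ depends on its second argument, there is a full $v$ with $M(\mathbf 0,v)\ne M(\mathbf 0,\mathbf 0)$. Take $v^-=v^+=v$, and let $u^-=u^+$ be any full vector. This gives (N2).

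\emph{Step 3: the projection.} We claim that the discriminant of each marked polynomial, and the resultant along each edge, has the form
\begin{equation}\label{eq:form}
y^m\,w(x,y),\qquad m\ge0,\quad w(0,0)\ne0.
\end{equation}
The discriminants are non-zero constants or $y^2$. If an edge has an end $k$ with $\sigma_k\ne0$, its resultant is non-zero at the origin, since $z=-k$ is not a root of any other $p_i(0,0,z)$.

There are no edges between $j$ and $Z(\sigma)$ in Case 1, or between $X$ and $Y$ in Case 2. So every other edge either joins two polynomials $b_i$ with the same $\eta$, or has an end of the form $\Pi+ky$. In both situations a common complex zero of the two polynomials has $y=0$. Their leading coefficients are $\pm1$, so their resultant vanishes only where $y=0$. It is therefore a non-zero constant times a power of $y$.

\emph{Step 4: irreducibility.} Let $p_i$ have degree $d_i$ and leading coefficient $\epsilon_i$ in $z$. Take distinct primes $\ell_1,\dots,\ell_s$ and an integer $\mu\ge1$ exceeding every exponent $m$ in \eqref{eq:form}. Replace $p_i$ by
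\[
p_i+y^\mu\bigl(\epsilon_i(z^{d_i}-\ell_i)-p_i(x,1,z)\bigr).
\]
This preserves the degree, the leading coefficient and the restriction to $y=0$. Discriminants and resultants are unchanged modulo $y^\mu$, so they keep the form \eqref{eq:form}. At $y=1$ the new polynomial is the irreducible $\epsilon_i(z^{d_i}-\ell_i)$. Since the leading coefficients are $\pm1$, the new polynomials are irreducible and pairwise coprime.

\emph{Step 5: the second projection.} Let $W$ be the squarefree part of the product of all the cofactors $w$. The polynomial $W(\lambda y,y)$ is squarefree in $\mathbb Q[\lambda,y]$. This is because the substitution $x=\lambda y$ is an isomorphism once $y$ is inverted, and $W(0,0)\ne0$. So we can choose an integer $\lambda$ for which $W(\lambda y,y)$ is squarefree of degree $\deg W$ in $y$.

Replace $x$ by $x+\lambda y$ in every $p_i$. This preserves irreducibility, the leading coefficients and the restrictions to $y=0$. Every non-constant irreducible factor of an element of $P_G$ now divides $y\,W(x+\lambda y,y)$. That polynomial has constant leading coefficient in $y$ and no repeated root over $x=0$. Hence no polynomial of the second projection vanishes at $x=0$, and $0$ lies in an open cell of the CAD of $\R$. The cell of $\R^2$ containing the origin is then either open or part of the line $y=0$ over that open cell. In both cases it contains a segment of the $x$-axis around the origin.
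\end{proof}

An invariant stack over a cell restricts to an invariant stack over any segment in it. This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Three variables are needed in part (b). For $p_1=p_2=p_3=0$, the scheme which marks $1$ and has only the edge $12$ violates (C1). Yet it works for every irreducible basis in two variables, since the formula is false wherever $\res_y(p_1,p_2)\ne0$.
\end{remark}

\subsection{Worked example}\label{sec:ex2}

In the example of Section~\ref{sec:ex1}, mark $f_1$ and $f_2$ and join each of them to $g$. Condition (C1) holds because $g$ matters only where $f_1$ or $f_2$ vanishes. Condition (C2) holds because, once the sign of $g$ is fixed, the truth table depends on at most one of $f_1$ and $f_2$. Up to constants,
\[
P_G=\{x^2-25,\ (x-1)^2-25,\ 2x^2-25,\ 2(x-1)^2-25\}.
\]
Its eight roots divide $\R$ into $17$ cells. The break points are the points where a formula is true. From left to right, the numbers of them over these cells are
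\[
0,1,2,2,2,1,1,1,2,1,1,1,2,2,2,1,0.
\]
This gives $17+2\cdot22=61$ cells.

Restoring the cross resultant $(x+3)(x-4)$ gives $21$ cells in $\R$. Lifting with both circles then gives the $145$ cells mentioned earlier, while keeping only the break points gives $73$.

\section{The Algorithm}

\subsection{Description and proof}

We first deal with nullification. For $N\subseteq L$, let $G-N$ be the scheme with the vertices of $N$ deleted. Let $\tau_N$ be the skeleton obtained by fixing the coordinates in $N$ to zero. Call $G$ \emph{unconditionally sound} if Definition~\ref{def:sound} holds without the hypothesis on marked polynomials.

\begin{corollary}\label{cor:null}
A scheme $G$ is unconditionally sound for $\tau$ if and only if $G-N$ is sound for $\tau_N$ for every $N\subseteq L$.
\end{corollary}

\begin{proof}
For sufficiency, let $N$ index the marked polynomials that vanish identically on $S\times\R$, and note that $P_{G-N}\subseteq P_G$. For necessity, take the counterexample of Theorem~\ref{thm:counter} for $G-N$ and put $p_i=y$ for $i\in N$. This adds only $y$ to the projection set, which remains order-invariant on a short segment of the $x$-axis.
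\end{proof}

Algorithm~\ref{alg} follows the outline of the algorithm in \cite{BDEMW13}. The essential difference is that it discards the roots which are not break points. This step cannot be skipped, since the discarded roots may belong to sections that cross the retained ones.

\begin{algorithm}[ht]
\caption{TTICAD from a scheme}\label{alg}
\KwIn{A list $\Phi$ of QFFs in $p_1,\dots,p_s$, and a scheme $G$ sound for its skeleton $\tau$.}
\KwOut{A TTICAD for $\Phi$, or \textbf{FAIL}.}
Compute $\mathcal D'$ by applying \texttt{CADW} to $P_G$, returning \textbf{FAIL} if it fails\;
\For{each cell $c$ of $\mathcal D'$, with sample point $\alpha$}{
$N\leftarrow\{i\in L\mid p_i\text{ is nullified at }\alpha\}$\;
\uIf{$G-N$ is sound for $\tau_N$}{$L_c\leftarrow\{p_i\mid i\in L\setminus N\}$\;}
\uElseIf{$\dim c=0$}{$L_c\leftarrow\{p_i\mid p_i\text{ is not nullified at }\alpha\}$\;}
\Else{\Return \textbf{FAIL}\;}
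Isolate the real roots of the elements of $L_c$ over $\alpha$\;
Evaluate $T$ at each root and in each complementary interval\;
Discard each root whose value equals the values on both sides\;
Record the stack over $c$ given by the remaining roots\;
}
\Return the recorded stacks\;
\end{algorithm}

\begin{theorem}
If Algorithm~\ref{alg} does not fail, it returns the coarsest TTICAD for $\Phi$ which induces $\mathcal D'$. It does not fail if $P_G$ is well oriented and either $G$ is unconditionally sound or each marked polynomial is nullified at only finitely many points.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mc1} and the sign-invariance of the contents, a marked polynomial is nullified at $\alpha$ exactly when it vanishes on $c\times\R$. In the first branch, Theorem~\ref{thm:lift} applies to $G-N$. It shows that the break points over $c$ define an invariant stack whose sections are among those of $L_c$. In the second branch this is immediate, since $c$ is a point.

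In both branches the retained roots are exactly the break points over $\alpha$, so this is the stack recorded. It is the coarsest because the sections of every invariant stack cover the break points. The last claim follows from the specification of \texttt{CADW} and Corollary~\ref{cor:null}.
\end{proof}

\subsection{Choosing a scheme}

The criterion turns the choice of an operator into a propositional problem, which does not involve the degrees or the number of variables.

\begin{proposition}
Given the formulae and a scheme, deciding soundness is coNP-complete. An inclusion-minimal sound scheme can be found with $s+\binom s2$ soundness tests. Minimising the number of marks is NP-hard, even when every formula is a conjunction of two equations.
\end{proposition}

\begin{proof}
A failure of (C1) is witnessed by two sign vectors. A failure of (C2) is witnessed by $\sigma$, $X$ and four entries of $M$. A scheme without marks is sound exactly when $\tau$ is constant, which is coNP-hard to decide. For the second claim, start from the complete, fully marked scheme and try deleting each mark and each edge once.

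For the third, given a graph $\Gamma$, take one formula $p_i=0\wedge p_j=0$ for each of its edges $ij$. By (C1), $L$ must be a vertex cover of $\Gamma$. Conversely, the complete graph with any vertex cover of $\Gamma$ marked satisfies both conditions.
\end{proof}

\section{Comparison with Existing Operators}

The following consequence of Theorem~\ref{thm:main} identifies marks and edges that cannot be avoided.

\begin{lemma}\label{lem:forced}
Let $G$ be sound for $\tau$.
\begin{enumerate}
\item[(i)] If $i$ is the only zero of $\sigma$ and changing $\sigma_i$ can change $\tau(\sigma)$, then $i$ is marked.
\item[(ii)] Suppose that $i$ and $j$ are the only zeros of $\sigma$. If $\tau$ depends on both of these coordinates when the others are fixed as in $\sigma$, then $ij$ is an edge.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (C1). In (ii), suppose that $ij$ is not an edge. If both vertices are marked then (C2) fails. If $j$, say, is unmarked, then (C1) makes the function independent of coordinate $j$.
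\end{proof}

\subsection{Lists of conjunctions}

Suppose that each $\phi_a$ is a non-empty conjunction of atoms with relations in $\{=,<,>,\le,\ge\}$, and that each polynomial occurs in exactly one atom of the list. In each formula that has equations, designate one of them. The operator of \cite{BDEMW13,BDEMW16} corresponds to the following scheme $G_0$. Its marked set $E$ consists of the designated equations and all polynomials of the formulae without equations. It joins every two elements of $E$, and joins each unmarked polynomial to the designated equation of its formula. It therefore has $\binom{|E|}2+s-|E|$ edges. It is sound: (C2) is vacuous, and (C1) holds because a formula is false wherever its designated equation fails.

\begin{theorem}\label{thm:opt}
For such a list, let $G$ be sound for $\Phi$, or even just for the single formula $\bigvee_a\phi_a$. Then $G$ has at least as many marks and at least as many edges as $G_0$. If no formula has more than one equation, then $G$ contains $G_0$.
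\end{theorem}

\begin{proof}
It suffices to treat the disjunction. Define a \emph{block} to be either the set of all equations of a formula that has some, or a single polynomial of a formula that has none. There are $|E|$ blocks. Let $\chi_Q$ be the conjunction of the atoms in a block $Q$. Any inequality can be made true by a non-zero sign, and any formula can be made false by non-zero signs. We use this in three ways.

First, give the polynomials outside $Q$ non-zero signs so that the disjunction reduces to $\chi_Q$. If $Q$ is a singleton, it is marked by Lemma~\ref{lem:forced}. Otherwise consider the sign vector which is zero on $Q$. By (C1), each unmarked element of $Q$ has a neighbour in $Q\cap L$. By (C2), $Q\cap L$ is connected. So $Q$ contains a mark and at least $|Q|-1$ edges.

Second, for distinct blocks $Q$ and $Q'$, reduce the disjunction to $\chi_Q\wedge\chi_{Q'}$ or $\chi_Q\vee\chi_{Q'}$, according as they come from the same formula or not. Take the sign vector which is zero on $Q\cup Q'$. The table with $X=Q\cap L$ and $Y=Q'\cap L$ depends on both arguments. So by (C2) there is an edge between $Q$ and $Q'$.

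Third, let $j$ be an inequality in a formula whose equations form the block $Q$. Reduce the disjunction to the conjunction of $\chi_Q$ with this inequality, and take the sign vector which is zero on $Q\cup\{j\}$. There is an edge from $j$ to $Q$, by (C1) if $j$ is unmarked and by (C2) if it is marked.

The edges found are distinct, and there are at least $\binom{|E|}2+s-|E|$ of them. If all blocks are singletons, the marks and edges found are those of $G_0$.
\end{proof}

It follows that some restriction on nullification is the price of any saving for $f=0\wedge g_1<0\wedge\dots\wedge g_m<0$. Theorem~\ref{thm:opt} forces $f$ to be marked and joined to every $g_i$. Taking $N=\{f\}$ in Corollary~\ref{cor:null} leaves a conjunction of inequalities. Hence the only unconditionally sound scheme is the full operator $P$.

When polynomials are shared between formulae, the operator of \cite{BDEMW13} need not be smallest, even for the input it was designed for.

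\begin{proposition}
Let $\phi_a=(f_a=0\wedge\psi_a)$, where the $f_a$ are distinct and occur in none of the $\psi_b$. Let $G$ mark exactly the $f_a$, and join each $f_a$ to the polynomials of $\psi_a$. Then $G$ is sound if and only if it also joins $f_a$ to $f_b$ whenever $a\ne b$ and some sign vector satisfies $\psi_a\wedge\psi_b$.
\end{proposition}

\begin{proof}
Condition (C1) holds because $\phi_a$ is false where $f_a\ne0$. The table in (C2) depends on $u$ exactly when $\sigma$ satisfies $\psi_a$ for some $f_a$ in $X$, and similarly for $v$. So (C2) holds if all the stated edges are present. If one is missing, (C2) fails with $X=\{f_a\}$ and $Y=\{f_b\}$.
\end{proof}

\subsection{Formulae without equations}

Call $\Phi$ an \emph{inequality list} if each $p_i$ occurs only in the atom $p_i>0$ and its negation, any number of times. The other inequalities are obtained by changing the sign of $p_i$. The skeleton is then a function $\beta$ of the bits $b_i=[\,p_i>0\,]$. Say that $i$ and $j$ \emph{interact} if the other bits can be fixed so that $\beta$ depends on both $b_i$ and $b_j$. Such pairs are called separable in the theory of essential variables \cite{Chimev86}. The definition gives the following fact at once.
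\begin{quote}
$(*)$\quad If flipping $b_i$ changes $\beta$ at a point $b$, and $j\ne i$ does not interact with $i$, then flipping $b_j$ changes neither of the two values involved.
\end{quote}

\begin{theorem}\label{thm:ineq}
For an inequality list, a scheme is sound if and only if it marks every bit on which $\beta$ depends and joins every interacting pair. Every such scheme is unconditionally sound.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:forced}. For sufficiency, (C1) holds because $\beta$ does not depend on the unmarked bits.

For (C2), restrict $\beta$ to the bits in $X\cup Y$, with the others fixed as in $\sigma$. Suppose that $M$ depends on its first argument. Then some flip in $X$ changes the restriction. By repeated use of $(*)$ there are $u,u'\in\{0,1\}^X$ for which $\beta(u,\cdot)$ and $\beta(u',\cdot)$ are different constants. If $M$ also depended on its second argument, the same reasoning would make $\beta(\cdot,v)$ constant for some $v$. These two statements are incompatible.

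Fixing bits creates no new dependences or interactions, so the last claim follows from Corollary~\ref{cor:null}.
\end{proof}

So an inequality list has a unique least scheme. To see how small it can be, consider the balanced decision tree $\psi_1$ defined by
\begin{equation}\label{eq:tree}
\psi_i=(p_i\le0\wedge\psi_{2i})\vee(p_i>0\wedge\psi_{2i+1}),\qquad 1\le i\le s,
\end{equation}
where for $k>s$ the formula $\psi_k$ is false if $k$ is even and true if $k$ is odd.

\begin{theorem}\label{thm:slogs}
If an inequality list depends on all $s$ of its bits, then every sound scheme has at least
\[
s\log_2s-4s\log_2\log_2s-O(s)
\]
edges. The formula $\psi_1$ depends on all $s$ bits and has a sound scheme with at most $s\log_2s$ edges.
\end{theorem}

\begin{proof}
By downward induction, each $\psi_i$ with $i\le s$ takes both truth values. The two subtrees of $i$ use disjoint bits, so we can make $\psi_{2i}$ false and $\psi_{2i+1}$ true, and use the ancestors of $i$ to steer the evaluation to $i$. Thus $\psi_1$ depends on $b_i$. If neither of $i$ and $j$ is an ancestor of the other, the bit at their lowest common ancestor makes one of them irrelevant. So there are at most $\sum_i\lfloor\log_2i\rfloor\le s\log_2s$ interacting pairs.

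The lower bound uses a count of subcubes in the manner of Hansel \cite{Hansel64}. Let $H$ be the graph of interacting pairs. We may assume that $s$ is large and that $H$ has at most $s\log_2s$ edges. For each $i$ choose a point $b^{(i)}$ at which flipping $b_i$ changes $\beta$. Let $R_i$ be the subcube of points that agree with $b^{(i)}$ on the neighbours of $i$. By $(*)$, flipping $b_i$ changes $\beta$ at every point of $R_i$. If distinct $i$ and $j$ are not adjacent, then $R_i\cap R_j=\emptyset$, since a common point would show that they interact. They therefore have a common neighbour $k$ with $b^{(i)}_k\ne b^{(j)}_k$.

Put $\Delta=(\log_2s)^2$. Call a vertex \emph{heavy} if its degree exceeds $\Delta$, and \emph{light} otherwise. The number $m$ of light vertices is at least $s-2s/\log_2s$. For a light vertex $i$ with $h_i$ heavy neighbours, let $R_i'$ be the projection of $R_i$ to the heavy coordinates. It occupies a fraction $2^{-h_i}$ of the cube on those coordinates.

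If $i$ and $j$ are light and $R_i'$ meets $R_j'$, then $i$ and $j$ are equal, adjacent, or have a light common neighbour. For given $i$ this allows at most $1+\Delta^2$ values of $j$. No point is therefore covered more than $1+\Delta^2$ times, and
\[
\sum_{i\text{ light}}2^{-h_i}\le1+\Delta^2 .
\]
By convexity, the number of edges between light and heavy vertices is
\[
\sum_{i\text{ light}}h_i\ \ge\ m\log_2\frac{m}{1+\Delta^2}\ \ge\ s\log_2s-4s\log_2\log_2s-O(s).\qedhere
\]
\end{proof}

Every sound scheme for $\psi_1$ marks all $s$ polynomials, and the operators of \cite{BDEMW13,BDEMW16} join all marked pairs. So however $\psi_1$ is split into QFFs in the same polynomials, those operators keep all $\binom s2$ resultants and produce a sign-invariant CAD.

\subsection{Cell counts}

The saving survives in the size of the output. In the next theorem the implied constants depend on the number of variables and the degree bound.

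\begin{theorem}\label{thm:cells}
Fix $n\ge2$ and a bound on the degrees. For a scheme with $e$ edges, any CAD returned by Algorithm~\ref{alg} has $O\bigl(s(s+e)^{2^{n-1}-1}\bigr)$ cells.

For each $s\ge2^{n-1}$ there are linear polynomials $p_1,\dots,p_s$ for which the algorithm, applied to $\psi_1$ with its least scheme, returns a truth-invariant CAD with
\[
O\bigl(s^{2^{n-1}}(\log s)^{2^{n-1}-1}\bigr)
\]
cells, while every sign-invariant CAD has $\Omega(s^{2^n-1})$ cells.
\end{theorem}

\begin{proof}
The set $P_G$ has $O(s+e)$ elements of bounded degree. Each further projection at most squares this number, up to a constant factor. So for $1\le k\le n-1$, the stacks in $\R^{n-k}$ have $O((s+e)^{2^{k-1}})$ cells each. Those in $\R^n$ have $O(s)$ cells. Multiplying gives the first bound. Linear input has linear projections and is well oriented. Theorems~\ref{thm:ineq} and~\ref{thm:slogs} therefore give the upper bound for $\psi_1$.

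For the lower bound write $p_i=\sum_ka_{ik}x_k+c_i$. For each $I\subseteq\{1,\dots,s\}$ of size $2^k$, with $0\le k<n$, define an affine form $h_I$ in $x_1,\dots,x_{n-k}$ by
\[
h_{\{i\}}=p_i,\qquad h_I=\res_{x_{n-k+1}}(h_{I'},h_{I''}),
\]
where $I'$ and $I''$ are the lower and upper halves of $I$. By induction, the linear part of $h_I$ can be made arbitrary by a suitable choice of the $a_{ik}$ with $i\in I$. So the coefficient of $x_{n-k}$ in $h_I$ is a non-zero polynomial in the $a_{ik}$. Choose integers $a_{ik}$ making all these coefficients non-zero. The constant term of $h_I$ is then a linear form involving exactly the $c_i$ with $i\in I$. We can therefore choose integers $c_i$ so that, for each $k$, the $\binom s{2^k}$ hyperplanes $h_I=0$ are distinct.

Take any sign-invariant CAD. By induction on $k$, each hyperplane $h_I=0$ is a union of cells of the induced CAD of $\R^{n-k}$, being the projection of the intersection of two such unions. So over each open cell of $\R^{n-k-1}$ these hyperplanes give $\binom s{2^k}$ distinct sections, and there are more than that many open sectors. The number of cells is at least $\prod_{k=0}^{n-1}\binom s{2^k}=\Omega(s^{2^n-1})$.
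\end{proof}

\section{Conclusions}

Conditions (C1) and (C2) describe exactly which parts of McCallum's first projection a Boolean skeleton allows one to omit. They show that the known TTICAD operator cannot be reduced for conjunctions in distinct polynomials. They also show that case distinctions are a source of savings in their own right. For a balanced decision tree, which has no equation at all, the exponent of $s$ in the cell bound is roughly halved.

Our lower bounds on schemes concern choices made from the skeleton alone. An operator which inspects the polynomials or the sample points may do better on particular inputs. Algorithm~\ref{alg} has not been implemented, and it still relies on \texttt{CADW} succeeding in $\R^{n-1}$.

\subsection{Future work}

\begin{itemize}
\item Is there a similar criterion for several consecutive projections? The projection polynomials satisfy algebraic relations, so they cannot be treated as independent vertices.
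\item How does the criterion change when certain sign vectors are known to be unrealisable?
\item Can the term $4s\log_2\log_2s$ be removed from Theorem~\ref{thm:slogs}?
\item How does a least scheme compare in practice with the local projections of \cite{Strzebonski16}?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BCDEMW14} R.~Bradford, C.~Chen, J.H.~Davenport, M.~England, M.~Moreno Maza and D.~Wilson. Truth table invariant cylindrical algebraic decomposition by regular chains. \emph{Proc.\ CASC 2014}. arXiv:1401.6310.

\bibitem{BDEMW13} R.~Bradford, J.H.~Davenport, M.~England, S.~McCallum and D.~Wilson. Cylindrical algebraic decompositions for Boolean combinations. \emph{Proc.\ ISSAC 2013}. arXiv:1304.7603.

\bibitem{BDEMW16} R.~Bradford, J.H.~Davenport, M.~England, S.~McCallum and D.~Wilson. Truth table invariant cylindrical algebraic decomposition. \emph{J.~Symbolic Comput.} 76, 2016. arXiv:1401.0645.

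\bibitem{BDEW13} R.~Bradford, J.H.~Davenport, M.~England and D.~Wilson. Optimising problem formulation for cylindrical algebraic decomposition. \emph{Proc.\ CICM 2013}. arXiv:1304.7222.

\bibitem{Brown98} C.W.~Brown. Simplification of truth-invariant cylindrical algebraic decompositions. \emph{Proc.\ ISSAC 1998}.

\bibitem{BM05} C.W.~Brown and S.~McCallum. On using bi-equational constraints in CAD construction. \emph{Proc.\ ISSAC 2005}.

\bibitem{Chimev86} K.~Chimev. \emph{Separable Sets of Arguments of Functions}. MTA SzTAKI Tanulm\'anyok 180, Budapest, 1986.

\bibitem{Collins75} G.E.~Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. \emph{Lecture Notes in Comput.\ Sci.} 33, 1975.

\bibitem{DEM26} J.H.~Davenport, M.~England and S.~McCallum. Enhanced CAD-based quantifier elimination with multiple equational constraints. arXiv:2604.23873.

\bibitem{EBD20} M.~England, R.~Bradford and J.H.~Davenport. Cylindrical algebraic decomposition with equational constraints. \emph{J.~Symbolic Comput.} 100, 2020. arXiv:1903.08999.

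\bibitem{Hansel64} G.~Hansel. Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables. \emph{C.~R.~Acad.\ Sci.\ Paris} 258, 1964.

\bibitem{McCallum98} S.~McCallum. An improved projection operation for cylindrical algebraic decomposition. In \emph{Quantifier Elimination and Cylindrical Algebraic Decomposition}, Springer, 1998.

\bibitem{McCallum99} S.~McCallum. On projection in CAD-based quantifier elimination with equational constraint. \emph{Proc.\ ISSAC 1999}.

\bibitem{McCallum01} S.~McCallum. On propagation of equational constraints in CAD-based quantifier elimination. \emph{Proc.\ ISSAC 2001}.

\bibitem{MBM26} L.~Michel, C.W.~Brown and P.~Mathonet. A new theory of projection for cylindrical algebraic decomposition. arXiv:2612.50248.

\bibitem{MMZ26} L.~Michel, P.~Mathonet and N.~Z\'ena\"idi. Further results on minimal and minimum cylindrical algebraic decompositions. arXiv:2601.09548.

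\bibitem{Nalbach24} J.~Nalbach, E.~\'Abrah\'am, P.~Specht, C.W.~Brown, J.H.~Davenport and M.~England. Levelwise construction of a single cylindrical algebraic cell. \emph{J.~Symbolic Comput.} 123, 2024.

\bibitem{Strzebonski16} A.~Strzebo\'nski. Cylindrical algebraic decomposition using local projections. \emph{J.~Symbolic Comput.} 76, 2016. arXiv:1405.4925.

\end{thebibliography}

\end{document}
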